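# The Cost of Privacy in Arbitrary Parametric Models: A Universal Estimator and Minimax Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case cost of differential privacy over all statistical models of a given dimension. For every class of densities of VC-subgraph dimension $V$, we construct an $(\varepsilon,\delta)$-differentially private estimator with total variation risk
$$O\left(\sqrt{\frac Vn}+\frac{V\log(n/\delta)}{n\varepsilon}\right).$$
No boundedness, compactness, smoothness or identifiability is assumed, and the guarantee extends to misspecified models. For $\delta\le n^{-(1+\gamma)}$ the bound is optimal up to a constant factor, even among exponential families. A total variation form of the score attack shows that a term of order $d/(n\varepsilon)$ is unavoidable in each individual regular $d$-dimensional model. As consequences, we obtain nearly optimal privacy costs for all exponential families and for mixtures of arbitrary Gaussians. The estimator rests on a new private selection method, the erasure mechanism, which recovers most of a word over an infinite alphabet.

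## 1 Introduction

Statistical estimates are routinely computed from records of individuals, and differential privacy [18] is the standard way to limit what such estimates disclose. The guarantee is paid for in accuracy. A central task of private statistics is to determine the price.

Without privacy, a single theorem covers nearly every parametric model: a class of densities of dimension $V$, in the sense of Vapnik and Chervonenkis, can be estimated in total variation at rate $\sqrt{V/n}$ [27, 15, 8]. With privacy, only the lower bounds have comparable generality. Cai, Wang and Zhang [13, 14] introduced the score attack, which applies to general parametric families and typically produces an additional error of order $d/(n\varepsilon)$ for $d$ parameters. Their nearly matching algorithm for generalized linear models (GLMs) in [13] needs a bounded, well-conditioned design, a bounded mean function and a starting point near the solution. Other sharp upper bounds are likewise tied to a particular model or to some form of compactness.

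In this paper we ask whether the rate suggested by the score attack is attained in every model of finite dimension. There is reason for doubt, since in classification a class of VC dimension one can be impossible to learn privately [5]. We show that for density estimation the answer is yes, up to one logarithmic factor, and that this factor is necessary.

### 1.1 Our Contribution and Related Literature

Write $\mathcal R(\mathcal F;n,\varepsilon,\delta)$ for the privacy-constrained minimax risk of a model $\mathcal F$ in total variation. For $V\ge2$ and $\delta\le n^{-(1+\gamma)}$, our results give
$$\sup_{\dim\mathcal F\le V}\mathcal R(\mathcal F;n,\varepsilon,\delta)\asymp\min\left\{1,\ \sqrt{\frac Vn}+\frac{V\log(1/\delta)}{n\varepsilon}\right\},\tag{1.1}$$
with constants depending only on $\gamma>0$.

**A private estimator for every model of finite dimension.** The upper bound in (1.1), Theorem 2, is the main result.

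Bun, Kamath, Steinke and Wu [11] obtained an additive privacy cost for models with a finite cover, or with a cover that has few elements in each small ball; see also [1]. Such covers need not exist, even for mixtures of two univariate Gaussians [2]. The reductions from robust to private estimation [7, 22] similarly rely on volume bounds in the parameter space.

Recently Afzali et al. [3] proved that every learnable class of distributions is privately learnable. Their theorem covers more classes than ours and settles when private estimation is possible. Our subject is the rate. To our knowledge, an additive privacy cost linear in the dimension was not known for general models, or even for general exponential families.

The most studied model without local covers is the mixture of $k$ arbitrary Gaussians in $\mathbb R^d$. After the first polynomial bound [4], Ashtiani, Majid and Narayanan [6] showed that about $kd^2+k^{1.5}d^{1.75}+k^2d$ samples suffice and that about $kd^2$ are necessary. Corollary 2 gives $kd^2$, up to logarithmic factors, for all $k$ and $d$.

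**Methods.** The estimator has two new components. The first is the erasure mechanism (Theorem 1). The second is a halving procedure that uses it to find a function lying above most of the unknown density.

The other ingredients are known:

- The tests go back to Devroye and Lugosi [15] and are used in the form given by Baraud [8].
- Describing a density by the shared random points under its graph is a form of correlated sampling [23], which was brought to privacy in [21, 10].
- The erasure mechanism builds on the exponential mechanism [24] and on the principle that stable values can be released exactly [17]. Its preference for maximal objects is similar in spirit to the irreducibility argument of [20].

**Minimax lower bounds.** Theorem 3 adapts the score attack of [13], a descendant of the fingerprinting method [12], to total variation loss. In this form it requires neither a score function nor a finite Fisher information. Theorem 4 shows that the factor $\log(1/\delta)$ in (1.1) cannot be removed. Its proof is a standard group privacy argument, and a bound of the same type for Gaussian mixtures appears in [6].

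### 1.2 Structure of the Paper

Section 2 sets up the problem. Section 3 presents the algorithms and their guarantees, and Section 4 the lower bounds. Section 5 treats specific models, and Section 6 discusses what remains open. The main results are proved in Section 7 and the remaining ones in the Appendix.

**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. A function $f$ is identified with the measure $f\,d\mu$. The symbol $\|\cdot\|$ denotes the $L_1(\mu)$ norm, or more generally the total variation norm of a signed measure. We write $a_+=\max(a,0)$, $a\wedge b=\min(a,b)$, $[m]=\{1,\dots,m\}$, and $d_H$ for Hamming distance. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

## 2 Problem Formulation

### 2.1 Statistical Models and Their Dimension

Let $(\mathcal X,\mu)$ be a $\sigma$-finite measure space with $L_1(\mu)$ separable. A *model* is a nonempty class $\mathcal F$ of measurable functions $f:\mathcal X\to[0,\infty)$ with $\int f\,d\mu\le1$. Integrals below one are allowed for convenience in Section 5.

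The *hypograph* of $f$ is
$$H(f)=\{(x,z)\in\mathcal X\times(0,\infty):z<f(x)\}.$$
Let $\mathrm{vol}$ be the product of $\mu$ and Lebesgue measure, so that $\mathrm{vol}(H(f)\setminus H(g))=\int(f-g)_+\,d\mu$.

**Definition 1.** The dimension $\dim\mathcal F$ is the VC dimension of $\{H(f):f\in\mathcal F\}$.

This is the VC-subgraph dimension used in [9]. It is at most the VC dimension of the Yatracos class $\{\{f>g\}:f,g\in\mathcal F\}$. Indeed, if $H(f_S)$ picks out the subset $S$ of a shattered set, then so does $\{f_S>f_{S^c}\}$.

We assume $\dim\mathcal F\le V$ with $V\ge1$. When constructing estimators we replace $\mathcal F$ by a countable dense subclass. This does not increase the dimension or change the distance from any distribution to the model. All ties are broken by a fixed enumeration.

**Fact 1** (see [25]). *Let $\mathcal A$ be a countable class of sets of VC dimension at most $V$, and let $Q$ be a probability measure.*

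1. *If $\xi_1,\dots,\xi_N$ are i.i.d. from $Q$ and $u>0$, then with probability at least $1-e^{-u}$,*
$$\sup_{A\in\mathcal A}\big|\#\{i:\xi_i\in A\}-NQ(A)\big|\le C\sqrt{N(V+u)}.$$
2. *For $0<\eta\le1$, the class can be split into at most $(C/\eta)^{CV}$ cells such that $Q(A\triangle A')\le\eta$ within each cell.*

### 2.2 Differential Privacy

Two data sets in $\mathcal X^n$ are *adjacent* if they differ in one entry. A function of the data has *sensitivity one* if its values on adjacent data sets differ by at most one.

**Definition 2** ([18]). An algorithm $A$ is $(\varepsilon,\delta)$-differentially private if $\mathbb P(A(X)\in S)\le e^\varepsilon\,\mathbb P(A(X')\in S)+\delta$ for all adjacent $X,X'$ and all measurable $S$.

**Fact 2** ([24, 19]).

1. *Exponential mechanism. Let $\mathcal N$ be finite and let each $s_X(g)$, $g\in\mathcal N$, have sensitivity one. Drawing $g$ with probability proportional to $e^{-\varepsilon s_X(g)/2}$ is $(\varepsilon,0)$-differentially private, and $\mathbb E\,s_X(g)\le\min_{\mathcal N}s_X+2(\log|\mathcal N|+1)/\varepsilon$.*
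2. *Composition. Privacy parameters add under adaptive composition and are preserved by post-processing.*
3. *Group privacy. If $A$ is $(\varepsilon,\delta)$-differentially private and $d_H(X,X')\le t$, then $\mathbb P(A(X)\in S)\le e^{t\varepsilon}\big(\mathbb P(A(X')\in S)+\delta/\varepsilon\big)$.*

### 2.3 The Cost of Privacy

For a model $\mathcal F$ consisting of probability densities, define
$$\mathcal R(\mathcal F;n,\varepsilon,\delta)=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat f-f\|.$$
The data are $n$ independent draws from $f$. The infimum is over $(\varepsilon,\delta)$-differentially private algorithms that output a nonnegative function of integral at most one. The cost of privacy is the excess of this quantity over its unconstrained counterpart.

Total variation loss makes sense in every model, identifiable or not. Whenever $\|f_\theta-f_{\theta'}\|\gtrsim\|\theta-\theta'\|_2$ on the parameter space, our upper bounds also bound the parameter error.

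## 3 Differentially Private Algorithms for General Models

Suppose we knew an *envelope*: a function $\nu$ of moderate integral that lies above the true density except for a small mass. By Fact 1, the part of the model under $\nu$ has a small cover, and the exponential mechanism could select from it.

The difficulty is to find an envelope privately when the model has infinitely many well-separated members, even near the truth. Section 3.1 develops the selection method that we need, and Section 3.2 uses it to build the estimator.

### 3.1 The Erasure Mechanism

Let $\mathcal G$ be a nonempty countable set of candidates. Each $g\in\mathcal G$ has a data-independent codeword $c(g)\in\Omega^m$ over an arbitrary alphabet $\Omega$. It also has a score $s_X(g)\in[0,\infty)$ of sensitivity one.

Suppose that the low-scoring candidates have codewords close to an unknown word $c^*$, and that we wish to release most of $c^*$. There may be infinitely many low-scoring codewords, and there may be no position at which they all agree.

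A *partial word* is an element $w$ of $(\Omega\cup\{*\})^m$. Its erased set is $E(w)=\{i:w_i=*\}$. A *lottery* is a finitely supported distribution $\pi$ on $\mathcal G$ with rational weights. We say that $\pi$ *explains* $w$ if, for $g\sim\pi$:

- $c_i(g)=w_i$ with probability one for every $i\notin E(w)$;
- $c_i(g)$ takes no value with probability greater than $1/2$ for every $i\in E(w)$.

With the convention $\inf\emptyset=\infty$, define
$$t_X(w)=\inf\{\mathbb E_{g\sim\pi}s_X(g):\pi\text{ explains }w\},\qquad t_X(E)=\inf\{t_X(w):E(w)=E\}.$$
Whether these costs are finite does not depend on $X$. The finite ones have sensitivity one, and $t_X(\emptyset)=\inf_g s_X(g)$.

> **Algorithm 1: The Erasure Mechanism**
>
> **Input:** code $c$, score $s_X$, privacy parameters $\varepsilon,\delta$.
>
> 1. Set $L=\log(6m/\delta)$.
> 2. Draw $E\subseteq[m]$ with probability $p_X(E)\propto\exp\big(L|E|-\varepsilon t_X(E)/2\big)$.
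> 3. Let $w_X(E)$ be the first partial word with erased set $E$ and cost at most $t_X(E)+1$.
>
> **Output:** $w_X(E)$.

Step 3 releases symbols with no noise. This is safe because two competing words with the same erased set can be merged into a word with more erasures and about the same cost, which Step 2 strongly prefers. On the other hand, the mechanism cannot erase too much, because each erasure requires real disagreement among low-scoring candidates.

**Theorem 1.** *Algorithm 1 is $(\varepsilon,\delta)$-differentially private. Moreover, let $\lambda=\varepsilon/(16L)$, and suppose that a data set $X$, a word $c^*\in\Omega^m$ and a number $a>0$ satisfy*
$$d_H(c(g),c^*)\le a+\lambda\Big(s_X(g)-\inf_{\mathcal G}s_X\Big)\quad\text{for all }g\in\mathcal G.\tag{3.1}$$
*Then, with probability at least $1-2e^{-4a}$, at most $6a+1$ positions of the output are erased or differ from $c^*$.*

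Theorem 1 is proved in Section 7.1. Neither the size of the alphabet nor the number of candidates appears in it.

### 3.2 Private Envelopes and the Estimator

Let $P_n$ be the empirical distribution of $X\in\mathcal X^n$. For $g,g'\in\mathcal F$, put $\phi_{g,g'}=\operatorname{sign}(g'-g)$ and
$$T_X(g,g')=\int\phi_{g,g'}\,dP_n-\int\phi_{g,g'}\,\frac{g+g'}2\,d\mu,\qquad s_X(g)=\frac n2\sup_{g'\in\mathcal F}T_X(g,g').\tag{3.2}$$
The score $s_X(g)$ lies in $[0,n]$ and has sensitivity one.

**Lemma 1.** *Let $X$ be an i.i.d. sample from an arbitrary distribution $P$, and fix $f\in\mathcal F$. There is a random variable $\Delta_f\ge0$, determined by $X$, such that $\mathbb E\Delta_f\le\|P-f\|+C\sqrt{V/n}$ and*
$$\|g-f\|\le\frac4n\big(s_X(g)-s_X(f)\big)+4\Delta_f\quad\text{for all }g\in\mathcal F.$$

The lemma is proved in Section 7.2.

The envelope is built in rounds. In each round we scatter random points above the current envelope and encode each candidate by the points under its graph. The erasure mechanism recovers most of the points under the true density. We then raise the envelope so that it covers most of them.

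Each round only has to halve the uncovered mass. Early rounds need little privacy budget, and the budgets form a summable sequence. We describe the algorithm for $2n$ observations, which affects only the constants.

> **Algorithm 2: Differentially Private Estimation in a General Model**
>
> **Input:** data sets $X,\tilde X\in\mathcal X^n$, model $\mathcal F$, dimension bound $V$, privacy parameters $\varepsilon,\delta$.
>
> 1. With $C_0$ a large universal constant, set
> $$M=C_0V,\qquad L=\log(6n^3/\delta),\qquad\alpha=\frac{256ML}{n\varepsilon}.$$
> If $\alpha\ge1$, output a fixed member of $\mathcal F$. Otherwise set $J=\lceil\log_2(1/\alpha)\rceil$ and $\nu=0$.
> 2. For $j=J,J-1,\dots,1$, set $\varepsilon_j=j2^{-j-1}\varepsilon$ and $\lambda_j=\varepsilon_j/(16L)$, and do the following.
>    - (a) Draw a Poisson process on the complement of $H(\nu)$ with intensity $(n\lambda_j/8)\,\mathrm{vol}$. Give each point an independent uniform label in $[n^2]$.
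>    - (b) For $g\in\mathcal F$, let $\Pi(g)$ be the set of points in $H(g)$. Let $c_i(g)$ be the set of points of $\Pi(g)$ with label $i$.
>    - (c) Run Algorithm 1 with this code, the score $s_X(g)+|\Pi(g)|/\lambda_j$, and privacy parameters $(\varepsilon_j,\delta/n)$. Call the result $w$.
>    - (d) Choose $\hat g\in\mathcal F$ minimizing the number of unerased positions $i$ with $w_i\not\subseteq H(\hat g)$. Replace $\nu$ by $\max(\nu,\hat g)$.
> 3. Split $\mathcal F$ into as few cells as possible such that $\|g\wedge\nu-g'\wedge\nu\|\le\alpha$ within each cell. From each cell take a member that minimizes $\int(g-\nu)_+\,d\mu$ to within $\alpha$. Call the resulting set $\mathcal N$.
> 4. Draw $\hat f\in\mathcal N$ with probability proportional to $\exp(-\varepsilon s_{\tilde X}(\hat f)/2)$.
>
> **Output:** $\hat f$.

Almost surely all the sets $\Pi(g)$ are finite, since $\mathcal F$ is countable. They need not be uniformly small: some candidates close to the truth will happen to contain many additional points. The penalty $|\Pi(g)|/\lambda_j$ accounts for those candidates.

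**Lemma 2.** *Fix $f^*\in\mathcal F$, and let $r_j=2^j\alpha$. Condition on $X$ and on the envelope $\nu$ at the start of round $j$. Suppose that*
$$\int(f^*-\nu)_+\,d\mu\le r_j\qquad\text{and}\qquad640\,\Delta_{f^*}\le r_j.$$
*Then, with probability at least $1-4^{-j}$, the envelope at the end of the round satisfies $\int(f^*-\nu)_+\,d\mu\le r_j/2$.*

Lemma 2 is proved in Section 7.3. It leads to the main result.

**Theorem 2.** *Let $\mathcal F$ be any model with $\dim\mathcal F\le V$. Algorithm 2 is $(\varepsilon,\delta)$-differentially private. If the observations are i.i.d. from an arbitrary distribution $P$, its output $\hat f\in\mathcal F$ satisfies*
$$\mathbb E\|\hat f-P\|\le C\left(\inf_{f\in\mathcal F}\|f-P\|+\sqrt{\frac Vn}+\frac{V\log(n/\delta)}{n\varepsilon}\right),$$
*where $C$ is a universal constant.*

Theorem 2 is proved in Section 7.4. In particular, the non-private rate $\sqrt{V/n}$ is retained in every model once $n\gtrsim V\log^2(n/\delta)/\varepsilon^2$.

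## 4 Privacy-constrained Minimax Lower Bounds

We give two lower bounds. The first applies to each individual model and matches the privacy term of Theorem 2 up to the logarithmic factor whenever $V\asymp d$. The second shows that some models require that factor.

### 4.1 The Score Attack in Total Variation

In [13], the score attack is bounded through the largest eigenvalue of the Fisher information. If the loss is total variation, its first absolute moment is controlled by the loss itself. Choosing a prior adapted to the same norm then removes any dependence on the conditioning of the model.

**Theorem 3.** *Let $|\cdot|$ be any norm on $\mathbb R^d$, and let $B=\{\theta:|\theta|\le\rho\}$ with $0<\rho\le1$. Suppose $\mathcal F$ contains probability densities $f_\theta$, $\theta\in B$, such that for some $\kappa>0$,*
$$\kappa|\theta-\theta'|\le\|f_\theta-f_{\theta'}\|\le|\theta-\theta'|\quad\text{for all }\theta,\theta'\in B.$$
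*If $\delta\le1/(8n)$, then*
$$\mathcal R(\mathcal F;n,\varepsilon,\delta)\ge\frac\kappa{16}\min\left\{\rho,\frac d{n\varepsilon}\right\}.$$

Theorem 3 is proved in Appendix A.1. Its hypothesis holds whenever $\theta\mapsto f_\theta$ is continuously differentiable into $L_1$ near some $\theta_0$, with injective derivative $\dot f_{\theta_0}$. In that case one centers the ball at $\theta_0$ and takes $|v|=\frac32\|\langle v,\dot f_{\theta_0}\rangle\|$, $\kappa=1/3$, and $\rho$ small enough.

### 4.2 The Logarithmic Factor

Let $\mathcal A_k$ be the class of distributions on $\{0,1,2,\dots\}$ with at most $k$ atoms. A shattered set lies in a single hypograph, and its points have distinct first coordinates. Hence $\dim\mathcal A_k\le k$.

Let $\mathcal E_{2k}$ be the exponential family on the same space with sufficient statistics $x,x^2,\dots,x^{2k}$.

**Theorem 4.** *Let $k\ge2$ and $\delta\le\varepsilon/8$. For both $\mathcal F=\mathcal A_k$ and $\mathcal F=\mathcal E_{2k}$,*
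$$\mathcal R(\mathcal F;n,\varepsilon,\delta)\gtrsim\min\left\{1,\ \sqrt{\frac kn}+\frac{k\log(\varepsilon/\delta)}{n\varepsilon}\right\}.$$

Theorem 4 is proved in Appendix A.2.

Theorems 2 and 4 together give (1.1). Let $\delta\le n^{-(1+\gamma)}$. We may assume that $n$ is large in terms of $\gamma$, since otherwise the non-private risk is already of constant order. For the upper bound, $\log(n/\delta)\le2\log(1/\delta)$. For the lower bound, if $\varepsilon\ge1/n$ then $\log(\varepsilon/\delta)\ge\frac\gamma{1+\gamma}\log(1/\delta)$. If $\varepsilon<1/n$, the risk is at least its value at $\varepsilon=1/n$, which is of constant order.

## 5 Examples

### 5.1 Exponential Families and Generalized Linear Models

Applying Theorem 2 requires only a bound on the dimension. In the next lemma, a GLM has conditional density
$$f_\beta(y\mid x)=h(y)\exp\left(\frac{y\,x^\top\beta-\psi(x^\top\beta)}{c(\sigma)}\right).$$
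The scale $c(\sigma)$ is known, and the distribution of $x$ is known but otherwise arbitrary.

**Lemma 3.** *The following bounds hold, with no restriction on the size of the parameters.*

| Model | Dimension at most |
|---|---|
| Exponential family with $d$ sufficient statistics | $d+1$ |
| GLM with $\beta\in\mathbb R^d$ | $Cd$ |
| GLM with $s$-sparse $\beta\in\mathbb R^d$ | $Cs\log(ed/s)$ |
| GLM with a $d_1\times d_2$ coefficient matrix of rank at most $r$ | $Cr(d_1+d_2)$ |
| Densities on $\mathbb R$ or $\mathbb Z$ with $k$ polynomial pieces of degree at most $D$ | $Ck(D+1)$ |

These are standard counts, recalled in Appendix B.1.

**Corollary 1.** *Every exponential family $\mathcal F$ with $d$ sufficient statistics satisfies*
$$\mathcal R(\mathcal F;n,\varepsilon,\delta)\lesssim\sqrt{\frac dn}+\frac{d\log(n/\delta)}{n\varepsilon}.$$
*If the family is minimal, its parameter set has an interior point, and $\delta\le1/(8n)$, then $\mathcal R\ge d/(48n\varepsilon)$ for all sufficiently large $n\varepsilon$.*

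The lower bound follows from the remark after Theorem 3, since minimality makes the derivative injective.

For GLMs with a known design, the same upper bound holds without the boundedness, curvature and initialization conditions of [13]. The low-rank row covers one of the extensions proposed there. For piecewise polynomials, the bound does not depend on the size of the domain, in contrast to [16].

### 5.2 Mixture Models

We do not bound the dimension of a mixture class directly. Since Theorem 2 tolerates misspecification, it suffices to approximate the class by one of small dimension.

**Lemma 4.** *Let $\dim\mathcal F\le V$ and $n\ge2$. There is a model of dimension at most $CkV\log(kn)$ that contains a function within $3/n$ of every mixture of $k$ members of $\mathcal F$.*

The proof is in Appendix B.2. Apply Theorem 2 to this model, and replace the output by a nearly closest mixture. This gives the following result, which is trivial for $k>n$.

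**Corollary 2.** *Let $\mathcal F_k$ be the class of mixtures of $k$ members of $\mathcal F$, and let $n\ge2$. There is an $(\varepsilon,\delta)$-differentially private $\hat f\in\mathcal F_k$ such that, for every $P$,*
$$\mathbb E\|\hat f-P\|\lesssim\inf_{f\in\mathcal F_k}\|f-P\|+\sqrt{\frac{kV\log n}n}+\frac{kV\log n\,\log(n/\delta)}{n\varepsilon}.$$

The nondegenerate Gaussians on $\mathbb R^d$ form an exponential family with $V\lesssim d^2$. Mixtures of $k$ of them can therefore be estimated privately to error $\alpha$ from
$$\tilde O\left(\frac{kd^2}{\alpha^2}+\frac{kd^2\log(1/\delta)}{\alpha\varepsilon}\right)$$
observations, where $\tilde O$ hides logarithmic factors. No separation, minimum weight or bound on the parameters is needed. For polynomially small $\delta$, this matches the lower bound of [6] up to logarithmic factors, simultaneously in $k$, $d$, $\alpha$ and $\varepsilon$.

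## 6 Discussion

The combinatorial dimension that controls non-private density estimation also controls the cost of privacy, and the worst-case cost is of order $V\log(1/\delta)/(n\varepsilon)$. Thus, in total variation, the score attack is tight up to one logarithmic factor for every regular model whose dimension is comparable to its number of parameters.

The result is information-theoretic. Algorithm 2 optimizes over an infinite class and is not computationally efficient. The constant multiplying the approximation error is also large, whereas the factor 3 is attainable for finite classes [11].

The rate (1.1) is exact in the worst case, but not for every model. For a single Gaussian, $\log(1/\delta)$ enters additively [1], and we do not claim that the factor $\log(ed/s)$ is needed in the privacy term for sparse GLMs. It would be useful to identify the property of a model that decides whether $\log(1/\delta)$ multiplies the dimension.

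Finally, knowledge of the design in Section 5.1 cannot simply be dropped. Logistic regression with unrestricted coefficients and an arbitrary unknown design includes threshold learning as a limit, and that problem has no private solution [5]. How much must be known about the design is an open question.

## 7 Proofs

### 7.1 Proof of Theorem 1

**Merging.** Let $w\ne w'$ have the same erased set $E$, and let $\pi,\pi'$ explain them. Let $w''$ be obtained from $w$ by also erasing the positions where $w$ and $w'$ differ.

The lottery $(\pi+\pi')/2$ explains $w''$. At a position in $E$, every symbol still has probability at most $1/2$. At a newly erased position, two symbols have probability $1/2$ each. At all other positions the symbol is constant. Hence $E'=E(w'')$ strictly contains $E$, and
$$t_X(E')\le\tfrac12\big(t_X(w)+t_X(w')\big).\tag{7.1}$$

**Privacy.** Fix adjacent $X,X'$, and consider only sets $E$ of finite cost. Since $t_X(E)$ has sensitivity one, $p_X(E)\le e^\varepsilon p_{X'}(E)$.

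Call $E$ *unstable* if $w_X(E)\ne w_{X'}(E)$. We always have
$$t_X(w_X(E))\le t_X(E)+1,\qquad t_X(w_{X'}(E))\le t_{X'}(E)+2\le t_X(E)+3.$$
By (7.1), every unstable $E$ has a strict superset $E'$ with $t_X(E')\le t_X(E)+2$. For this superset,
$$p_X(E)\le e^\varepsilon e^{-L|E'\setminus E|}\,p_X(E').$$
Summing over all pairs $E\subsetneq E'$ gives
$$\sum_{E\text{ unstable}}p_X(E)\le e^\varepsilon\big((1+e^{-L})^m-1\big)\le e\,(e^{\delta/6}-1)\le\delta.$$
For every other $E$, the two data sets produce the same word. Therefore, for any set $S$ of partial words,
$$\sum_Ep_X(E)\mathbf 1\{w_X(E)\in S\}\le\delta+e^\varepsilon\sum_Ep_{X'}(E)\mathbf 1\{w_{X'}(E)\in S\}.$$

**Accuracy.** Subtracting a constant from all scores does not change the output distribution, so assume $\inf s_X=0$. Count an erased position as a mismatch in $d_H$.

If $\pi$ explains $w$ and $w_i\ne c_i^*$, then $c_i(g)\ne c_i^*$ with $\pi$-probability at least $1/2$. Averaging (3.1) over $\pi$ and taking infima gives
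$$d_H(w,c^*)\le2a+2\lambda t_X(w),\qquad|E|\le2a+2\lambda t_X(E).\tag{7.2}$$

The normalizing constant of $p_X$ is at least one, because $t_X(\emptyset)=0$. Using $\varepsilon/2=8L\lambda$ and (7.2),
$$p_X(E)\le e^{-L|E|}\exp\big(2L|E|-8L\lambda t_X(E)\big)\le e^{-L|E|}\exp\big(4La-4L\lambda t_X(E)\big).$$
The sets with $\lambda t_X(E)>2a$ thus have total probability at most $(1+e^{-L})^me^{-4La}\le2e^{-4a}$.

For any other $E$, (7.2) gives $d_H(w_X(E),c^*)\le2a+2(2a+\lambda)\le6a+1$. ∎

### 7.2 Proof of Lemma 1

Let
$$\Delta_f=\|P-f\|+\sup_{g\in\mathcal F}\left|\int\phi_{f,g}\,d(P_n-P)\right|.$$
The class of sets $\{g>f\}$, $g\in\mathcal F$, has VC dimension at most $V$. Indeed, if finitely many such sets shatter the points $x_i$, then the corresponding hypographs shatter the points $(x_i,z_i)$ with $z_i$ slightly above $f(x_i)$. The same holds for the sets $\{g<f\}$: shattered points have $f(x_i)>0$, and we take $z_i$ slightly below $f(x_i)$. Fact 1 now gives the bound on $\mathbb E\Delta_f$.

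For every $g$,
$$T_X(f,g)=\int\phi_{f,g}\,d(P_n-f)-\tfrac12\|g-f\|\le\Delta_f-\tfrac12\|g-f\|.$$
Taking the supremum over $g$ gives $\frac2ns_X(f)\le\Delta_f$. Since $T_X(g,f)=-T_X(f,g)$, we also have $\frac2ns_X(g)\ge\frac12\|g-f\|-\Delta_f$. Subtracting the two inequalities proves the lemma. ∎

### 7.3 Proof of Lemma 2

Write $r=r_j$, $\lambda=\lambda_j$, $K=jM$ and $\eta=1/80$. The intensity of the Poisson process is $n\lambda/8=K/r$. Since $j\le2^{J-1}<1/\alpha$, we have $K\le M/\alpha\le n$.

Let $U=H(f^*)\setminus H(\nu)$, so that $\mathrm{vol}(U)\le r$. We may assume $\mathrm{vol}(U)>0$.

**Step 1. The points under $f^*$.** We claim that, with probability at least $1-Ce^{-cK}$, the following two statements hold.

(i) For every $g\in\mathcal F$,
$$\left|\,|\Pi(f^*)\setminus\Pi(g)|-\frac Kr\,\mathrm{vol}(U\setminus H(g))\right|\le\eta K.$$

(ii) The number of points in $\Pi(f^*)$ exceeds the number of distinct labels among them by at most $\eta K$.

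The count $N=|\Pi(f^*)|$ is Poisson with mean $K\,\mathrm{vol}(U)/r\le K$. It is within $\eta K/2$ of its mean with probability at least $1-2e^{-cK}$. Condition on such a value of $N$, so that $N\le2K$.

The points are then independent and uniform on $U$. Apply Fact 1 to the sets $U\setminus H(g)$ with $u=cK$. The resulting deviation $C\sqrt{2K(V+cK)}$ is at most $\eta K/2$ if $c$ is small and $C_0$ is large. This proves (i).

For (ii), reveal the labels one at a time. Each repeats an earlier label with probability at most $2K/n^2$. The number of repeats is therefore dominated by a binomial variable with mean at most $4$, and it exceeds $\eta K$ with probability at most $e^{7-\eta K}$.

**Step 2. Recovering the codeword.** Assume (i) and (ii), and let $\tilde s(g)=s_X(g)+|\Pi(g)|/\lambda$. Note that $\mathrm{vol}(U\setminus H(g))\le\|g-f^*\|$. By (i) and Lemma 1, every $g\in\mathcal F$ satisfies
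$$\begin{aligned}
d_H(c(g),c(f^*))&\le|\Pi(g)\triangle\Pi(f^*)|\\
&=|\Pi(g)|-|\Pi(f^*)|+2|\Pi(f^*)\setminus\Pi(g)|\\
&\le|\Pi(g)|-|\Pi(f^*)|+\frac{2K}r\|g-f^*\|+2\eta K\\
&\le\lambda\big(\tilde s(g)-\tilde s(f^*)\big)+\frac{8K\Delta_{f^*}}r+2\eta K.
\end{aligned}$$
The last line uses $8K/(nr)=\lambda$.

By assumption $8\Delta_{f^*}/r\le\eta$, and clearly $\tilde s(f^*)\ge\inf\tilde s$. So (3.1) holds with $c^*=c(f^*)$ and $a=3\eta K$. The quantities $L$ and $\lambda$ agree with those of Theorem 1 for word length $n^2$ and privacy parameters $(\varepsilon_j,\delta/n)$.

Hence, with probability at least $1-2e^{-4a}$, the word $w$ has at most $D=18\eta K+1$ erased or incorrect positions.

**Step 3. Raising the envelope.** For $g=f^*$, the count minimized in Step 2(d) of the algorithm is at most $D$. The same is therefore true for $\hat g$. It follows that $c_i(f^*)\subseteq H(\hat g)$ for all but $2D$ labels $i$. By (ii), for large $C_0$,
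$$|\Pi(f^*)\setminus\Pi(\hat g)|\le2D+\eta K\le38\eta K.$$
Now (i) gives
$$\int\big(f^*-\max(\nu,\hat g)\big)_+\,d\mu=\mathrm{vol}(U\setminus H(\hat g))\le39\eta r<r/2.$$
The total failure probability is at most $Ce^{-cjC_0V}$, which is at most $4^{-j}$ for large $C_0$. ∎

### 7.4 Proof of Theorem 2

If $\alpha\ge1$, the output is constant and its error is at most $2\le2\alpha$. Assume $\alpha<1$. Then $J\le1/\alpha\le n$.

**Privacy.** Given the current envelope, the labelled Poisson process is independent of the data. For each of its realizations, the penalized score has sensitivity one. By Theorem 1, round $j$ is $(\varepsilon_j,\delta/n)$-differentially private.

Since $\sum_j\varepsilon_j\le\varepsilon$ and $J\le n$, the final envelope is an $(\varepsilon,\delta)$-differentially private function of $X$. The output depends on $X$ only through this envelope. The data set $\tilde X$ is used only in Step 4, which is $(\varepsilon,0)$-differentially private for every $\mathcal N$. So changing an entry of either data set satisfies Definition 2.

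**The envelope.** Fix $f^*\in\mathcal F$ with $\|P-f^*\|\le\inf_{f\in\mathcal F}\|P-f\|+1/n$. The uncovered mass $\int(f^*-\nu)_+\,d\mu$ is initially at most $1\le r_J$, and it never increases.

Say that round $j$ *fails* if the hypotheses of Lemma 2 hold at its start and the conclusion does not. This has probability at most $4^{-j}$.

Consider the first round $j$ that fails or has $r_j<640\Delta_{f^*}$. The uncovered mass is at most $r_j$ at the start of that round. If there is no such round, the final uncovered mass is at most $\alpha$. In either case the final envelope satisfies
$$\int(f^*-\nu)_+\,d\mu\le\alpha+640\Delta_{f^*}+\sum_{j=1}^J2^j\alpha\,\mathbf 1\{\text{round }j\text{ fails}\}.$$
Taking expectations,
$$\mathbb E\int(f^*-\nu)_+\,d\mu\le2\alpha+640\,\mathbb E\Delta_{f^*}.\tag{7.3}$$

**The finite set.** The envelope is a maximum of $J$ members of $\mathcal F$, so $\mathrm{vol}(H(\nu))\le J$. Moreover,
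$$\|g\wedge\nu-g'\wedge\nu\|=\mathrm{vol}\big((H(g)\triangle H(g'))\cap H(\nu)\big).$$
Apply the second part of Fact 1 to the uniform distribution on $H(\nu)$ with $\eta=\alpha/J$. If $H(\nu)$ has volume zero, one cell suffices. In both cases $\log|\mathcal N|\le CV\log(2n)$.

Let $g_0\in\mathcal N$ be the member chosen from the cell of $f^*$. Then
$$\begin{aligned}
\|g_0-f^*\|&\le\|g_0\wedge\nu-f^*\wedge\nu\|+\int(g_0-\nu)_+\,d\mu+\int(f^*-\nu)_+\,d\mu\\
&\le2\alpha+2\int(f^*-\nu)_+\,d\mu.
\end{aligned}\tag{7.4}$$

**The final selection.** Condition on $\nu$. Then $g_0$ is fixed and $\tilde X$ is still an i.i.d. sample from $P$. Lemma 1 with $f=g_0$, together with Fact 2, gives
$$\mathbb E\big[\|\hat f-g_0\|\,\big|\,\nu\big]\le\frac{8(\log|\mathcal N|+1)}{n\varepsilon}+4\|P-g_0\|+C\sqrt{\frac Vn}.$$
Combining this with (7.3), (7.4) and the bound on $\mathbb E\Delta_{f^*}$ yields
$$\mathbb E\|\hat f-P\|\lesssim\|P-f^*\|+\sqrt{\frac Vn}+\alpha+\frac{V\log(2n)}{n\varepsilon}.$$
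The last two terms are $O(V\log(n/\delta)/(n\varepsilon))$. ∎

## A Omitted Proofs in Section 4

### A.1 Proof of Theorem 3

After shrinking $B$, assume $\rho\le d/(n\varepsilon)$. Given $\hat f$, let $\hat\theta\in B$ minimize $\|\hat f-f_{\hat\theta}\|$. Then $|\hat\theta-\theta|\le2\|\hat f-f_\theta\|/\kappa$. It therefore suffices to show that every private $B$-valued estimator satisfies
$$R:=\sup_{\theta\in B}\mathbb E_\theta|\hat\theta-\theta|\ge\rho/8.$$
We prove this using only the upper Lipschitz bound.

We may assume that $\theta\mapsto f_\theta$ is continuously differentiable into $L_1$. Otherwise, replace $f_\theta$ by $\int f_{(1-\eta)\theta+\eta v}\,\chi(v)\,dv$, where $\chi$ is a smooth probability density with compact support in the interior of $B$. The new family is smooth and 1-Lipschitz, and it lies within $2\eta$ of the old one. So $R$ changes by $O(n\eta)$, and we can let $\eta\to0$.

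The gradient $\dot f_\theta$ satisfies $\int\dot f_\theta\,d\mu=0$ and $\int|\langle v,\dot f_\theta\rangle|\,d\mu\le|v|$. Let $|\cdot|_*$ be the dual norm and let $e_1,\dots,e_d$ be an Auerbach basis for $|\cdot|$. Then $|u|_*\le\sum_l|\langle e_l,u\rangle|$, and hence $\int|\dot f_\theta|_*\,d\mu\le d$.

**Step 1. Upper bounding the attack.** Let $G(\theta)=\mathbb E_\theta\hat\theta$. Let $Q$ be the law of $\hat\theta$, and let $Q_{i,x}$ be its law when the $i$th observation is set to $x$. With $A_x=\langle\hat\theta-\theta,\dot f_\theta(x)\rangle$, the product rule gives
$$\operatorname{div}G(\theta)=\sum_{i=1}^n\int\mathbb E_{Q_{i,x}}A_x\,d\mu(x).$$
The laws $Q$ and $Q_{i,x}$ satisfy the privacy inequality in both directions. Applying it to the positive and negative parts of $A_x$ gives
$$\mathbb E_{Q_{i,x}}A_x\le\mathbb E_QA_x+2\varepsilon\,\mathbb E_Q|A_x|+4\delta\rho\,|\dot f_\theta(x)|_*.$$
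The first term on the right integrates to zero over $x$. Therefore
$$\operatorname{div}G(\theta)\le2n\varepsilon R+4n\delta\rho d\le\frac{2dR}\rho+\frac d2.$$

**Step 2. Lower bounding the attack.** Take the prior density $\pi(\theta)\propto(\rho-|\theta|)_+^d$. It is Lipschitz and vanishes on the boundary of $B$. Almost everywhere in $B$, $|\nabla\log\pi|_*\le d/(\rho-|\theta|)$.

Under $\pi$, the ratio $|\theta|/\rho$ has the $\mathrm{Beta}(d,d+1)$ distribution, so $\mathbb E_\pi(\rho-|\theta|)^{-1}=2/\rho$. Integrating by parts and using $|G(\theta)-\theta|\le R$,
$$\mathbb E_\pi\operatorname{div}G=d-\mathbb E_\pi\langle G(\theta)-\theta,\nabla\log\pi\rangle\ge d-\frac{2dR}\rho.$$
Comparing the two steps gives $R\ge\rho/8$. ∎

### A.2 Proof of Theorem 4

Consider $\mathcal A_k$ first. The term $1\wedge\sqrt{k/n}$ is the classical non-private lower bound for distributions on $k$ points [15]. For the other term, put
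$$q=\min\left\{\frac1{k-1},\ \frac{\log(\varepsilon/(4\delta))}{4n\varepsilon}\right\}.$$
Draw $v_1,\dots,v_{k-1}$ independently and uniformly from disjoint blocks of $T$ positive integers. Let the true distribution give mass $q$ to each $v_i$ and the remaining mass to $0$.

Let $X^{(i)}$ be the sample with every occurrence of $v_i$ replaced by $0$. It is independent of $v_i$. An output gives mass at least $q/2$ to at most $2/q$ points. So on input $X^{(i)}$, the event $\hat f(v_i)\ge q/2$ has probability at most $2/(qT)$.

By Markov's inequality, $d_H(X,X^{(i)})\le4nq$ with probability at least $3/4$. Group privacy then gives, on input $X$,
$$\mathbb P\big(\hat f(v_i)\ge q/2\big)\le\frac14+\frac\varepsilon{4\delta}\left(\frac2{qT}+\frac\delta\varepsilon\right).$$
The right side tends to $1/2$ as $T\to\infty$. Summing the errors at $v_1,\dots,v_{k-1}$ shows that the minimax risk is at least $(k-1)q/4$. Since $\delta\le\varepsilon/8$, we have $\log(\varepsilon/(4\delta))\ge\frac13\log(\varepsilon/\delta)$. This proves the bound for $\mathcal A_k$.

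The risk of a fixed estimator is continuous in the true distribution. It therefore remains to show that $\mathcal A_k$ lies in the closure of $\mathcal E_{2k}$. Given atoms $x_1,\dots,x_l$ with $l\le k$, let $\ell$ be the polynomial of degree less than $l$ that interpolates their log-masses. The densities proportional to
$$\exp\Big(\ell(x)-t\prod_{i=1}^l(x-x_i)^2\Big)$$
belong to $\mathcal E_{2k}$ for $t>0$. By dominated convergence, they tend to the given distribution as $t\to\infty$. ∎

## B Omitted Proofs in Section 5

### B.1 Proof of Lemma 3

For an exponential family, the inequality $f_\theta(x)>z$ compares a fixed function of $(x,z)$ with a member of the span of $1$ and the $d$ sufficient statistics. Such a class of sets has VC dimension at most $d+1$.

For a GLM, take $\mu$ to be the product of the design distribution and the base measure of $y$. The function $u\mapsto yu-\psi(u)$ is concave. So for fixed $(x,y,z)$, the condition $f_\beta(y\mid x)>z$ says that $x^\top\beta$ lies in an interval. It is decided by the signs of two affine functions of $\beta$.

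By Warren's theorem [26], $N\ge p$ polynomials of degree at most two in $p$ variables have at most $(CN/p)^p$ sign patterns. If $q\ge p$ points are shattered, then $2^q\le(Cq/p)^p$, and so $q\le Cp$. For an unrestricted $\beta$ we take $p=d$. For a low-rank matrix, written as a product of two factors, we take $p=r(d_1+d_2)$. In the sparse case, a union over supports gives $2^q\le\binom ds(Cq/s)^s$, and so $q\le Cs\log(ed/s)$.

For piecewise polynomials, each set $\{f>g\}$ is a union of at most $Ck(D+1)$ intervals. The bound follows from the remark after Definition 1. ∎

### B.2 Proof of Lemma 4

Let $\eta=1/n$, and call the integer powers of $1+\eta$ *levels*. Given a mixture with components $f_1,\dots,f_k$, round its weights down to multiples $w_i$ of $\eta/k$. Let $u_i(x)$ be the largest level strictly below $w_if_i(x)$, or zero if $w_if_i(x)=0$. Define
$$\tilde f(x)=\sum_{i=1}^ku_i(x)\,\mathbf 1\Big\{u_i(x)\ge\frac\eta k\max_lu_l(x)\Big\}.$$
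Rounding the weights, rounding to levels and dropping the small terms each decrease the function, and each loses mass at most $\eta$. So $\tilde f$ has integral at most one and is within $3/n$ of the mixture.

Fix a point $(x,z)$. If $\max_lu_l(x)>z$, then $\tilde f(x)>z$. If $\max_lu_l(x)\le z/k$, then $\tilde f(x)\le z$. In the remaining case, only the values $u_i(x)$ in $[\eta z/k^2,z]$ contribute to $\tilde f(x)$.

Thus whether $\tilde f(x)>z$ is determined by the indicators $\mathbf 1\{w_if_i(x)>\ell\}$, where $\ell$ ranges over the levels in $[\eta z/k^2,(1+\eta)z]$. There are at most $G=Cn\log(kn)$ such levels.

Suppose $q\ge V$ points are shattered by the hypographs of the functions $\tilde f$. Each weight has at most $kn+1$ possible values. For a fixed weight, Sauer's lemma shows that one component produces at most $(eqG/V)^V$ patterns of indicators. Hence
$$2^q\le\Big((kn+1)(eqG/V)^V\Big)^k.$$
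Writing $q=kVt$, we obtain $2^t\le(kn+1)\,ekGt$, and therefore $t\le C\log(kn)$. ∎
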